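# Inference Calls Versus Regret in Structured SVM Learning: Tight Exponents for Squared Euclidean Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-sample structured SVM of Branson, Beijbom and Belongie draws $K$ labels per example, but its guarantee does not improve with $K$. We determine what $K$ inference calls per prediction are worth when the task loss is a squared Euclidean distance in $\mathbb R^r$. Inference is a black box, features are Lipschitz in the label, and the feature dimension is unrestricted. Regret compares the learner's task loss with the structured hinge loss of the best bounded weight vector. For $K\ge32$ and $r\ge3$, the best normalized regret bound that holds for all horizons lies between $c\max\{r,e^{cr/K}\}$ and $C\min\{K,r\}e^{Cr/K}$. For the Hamming loss on subsets of the $r$-bit cube, with $4\mid r$ and $32\le K\le c\sqrt{r/\log r}$, it is $2^{\Theta(r/K)}$. The lower bounds allow unlimited computation on past examples.

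## 1. Multi-Sample Prediction

This section sets up the model and builds the learner that attains the upper bounds of Theorem 2.1. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

### 1.1. Notation and Review

An example is a pair $Z_t=(X_t,Y_t)$, where $Y_t$ belongs to a finite set $\mathcal Y(X_t)\subset\mathbb R^r$ of feasible labels. The task loss $\Delta$ and the joint feature map $\Psi$ satisfy

$$\Delta(Y,Y')=\|Y-Y'\|^2\le1,\qquad \|\Psi(X,Y)-\Psi(X,Y')\|^2\le G^2\Delta(Y,Y') \tag{1}$$

for feasible $Y,Y'$. Such losses include the normalized Hamming loss on $r$ bits, squared localization error for $r/2$ parts, and path distance in a class hierarchy with $r$ edges. If $\|\Psi\|\le R$, as in [1], and distinct labels have loss at least $\delta$, then $G^2=4R^2/\delta$ is admissible.

The structured hinge loss and the SVM objective are

$$\ell(w;Z_t)=\max_{Y}\big(\langle w,\Psi(X_t,Y)\rangle+\Delta(Y,Y_t)\big)-\langle w,\Psi(X_t,Y_t)\rangle,$$

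$$F_T(w)=\frac{\lambda T}{2}\|w\|^2+\sum_{t=1}^T\ell(w;Z_t).$$

An *inference call* takes any $(w,g,\beta)$ and returns a label

$$\arg\max_{Y\in\mathcal Y(X_t)}\ \langle w,\Psi(X_t,Y)\rangle+\langle g,Y\rangle+\beta\|Y\|^2 \tag{2}$$

together with its feature vector. Ties are broken lexicographically. Plain and loss-augmented inference are special cases. For the Hamming loss, the last two terms change only unary potentials. A call may also exclude labels returned earlier, so a $K$-best list costs $K$ calls. Our algorithm does not use exclusions.

A *$K$-call learner* accesses $X_t$ only through at most $K$ adaptive calls and then predicts $\hat Y_t$, possibly at random. An infeasible prediction costs 1. Afterwards the learner receives $Y_t$ and unrestricted access to $X_t$. On a fixed sequence of examples, its regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Delta(\hat Y_t,Y_t)-\min_{\|u\|\le B}\sum_{t=1}^T\ell(u;Z_t).$$

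The subgradient method with plain inference gives $\mathrm{Reg}_T\le GB\sqrt T$ [2].

### 1.2. A Two-Phase Sampling Algorithm

For $K\ge32$, set

$$J=\min\{\lfloor K/2\rfloor,\,338r\},\qquad A=1800\,J\,e^{338r/J},\qquad \gamma=\frac{3}{8A}. \tag{3}$$

We have not optimized these constants. Algorithm 1 makes $2J\le K$ calls.

Its first phase is diverse $M$-best inference [7]. When all scores are equal, this is the farthest-point iteration of Bădoiu and Clarkson [8]. The second phase shifts the mean of these samples at random. It then runs the averaging backwards, each time subtracting a nearby label.

> **Algorithm 1** MultiSamplePredict
>
> **Input:** scores $s(Y)=\langle w,\Psi(X,Y)\rangle$. **Output:** a prediction $\hat Y$.
>
> 1. For $j=1,\dots,J$: $\ P_j\leftarrow\arg\max_Y\ (A+j)\,s(Y)+\sum_{i<j}\Delta(Y,P_i)$.
> 2. $\bar P\leftarrow\frac1J\sum_jP_j$ and $V\leftarrow\sum_j\|P_j-\bar P\|^2$.
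> 3. Draw $\xi\sim N(0,\frac Vr I_r)$ and set $z_J\leftarrow J\bar P+\xi$.
> 4. For $k=J,\dots,1$: $\ Q_k\leftarrow\arg\max_Y\ (A-k+1)\,s(Y)-k\|Y-z_k/k\|^2$, and $z_{k-1}\leftarrow z_k-Q_k$.
> 5. With probability $3/4$ return $P_1$. Otherwise return a uniformly random entry of $(P_1,\dots,P_J,Q_1,\dots,Q_J)$.

We derive three relations between the samples and the unknown true label $Y^*$. Let $h=\ell(w;(X,Y^*))$. Define the advantage and the slack of a label by

$$a(Y)=s(Y)-s(Y^*),\qquad d(Y)=h-a(Y)-\Delta(Y,Y^*)\ge0. \tag{4}$$

Write $a_P,d_P$ for their sums over $P_1,\dots,P_J$, and $a_Q,d_Q$ for their sums over $Q_1,\dots,Q_J$.

Let $S_j=\sum_{i\le j}(P_i-Y^*)$ and $S=S_J$. Comparing $P_j$ with the feasible label $Y^*$ in Line 1 gives

$$2\langle S_{j-1},P_j-Y^*\rangle\le(A+j)\,a(P_j)+(j-1)\Delta(P_j,Y^*).$$

Hence

$$\|S_j\|^2-\|S_{j-1}\|^2\le j\Delta(P_j,Y^*)+(A+j)\,a(P_j)\le jh+A\,a(P_j).$$

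Summing over $j$,

$$\|S\|^2\le\tfrac12J(J+1)h+A\,a_P. \tag{5}$$

Next let $S'_k=z_k-kY^*$, so that $S'_J=S+\xi$ and $S'_{k-1}=S'_k-(Q_k-Y^*)$. Comparing $Q_k$ with $Y^*$ in Line 4 gives

$$-2\langle S'_k,Q_k-Y^*\rangle\le(A-k+1)\,a(Q_k)-k\Delta(Q_k,Y^*).$$

Hence

$$\|S'_{k-1}\|^2-\|S'_k\|^2\le-(k-1)\big(h-d(Q_k)\big)+A\,a(Q_k).$$

Summing over $k$ and using $\|S_0'\|^2\ge0$,

$$\|S+\xi\|^2\ge\tfrac12J(J-1)h-J\,d_Q-A\,a_Q. \tag{6}$$

Finally, expanding $\sum_j\Delta(P_j,Y^*)$ around $\bar P$ gives

$$V+\|S\|^2/J=Jh-d_P-a_P. \tag{7}$$

These relations explain the exponent $r/K$. Suppose every sample had zero advantage and zero slack, and therefore loss exactly $h$. By Eqs 5 and 6, adding $\xi$ could then shrink $\|S\|^2$ by a relative amount of at most $2/(J+1)$. But a random shift in $\mathbb R^r$ shrinks it by more with probability $e^{-O(1+r/J)}$. Lemma 2.2 makes this precise and proves that $\mathbb E\,\Delta(\hat Y,Y^*)\le(1-\gamma)h$.

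### 1.3. An Online Learning Algorithm

The weights are trained by ordinary subgradient steps of constant size. This takes one further call after the label is revealed.

> **Algorithm 2**
>
> Set $w^0\leftarrow0$ and $\eta\leftarrow\dfrac{2\gamma}{(1-\gamma)G^2}$. For $t=1,2,\dots$:
>
> 1. Predict $\hat Y_t$ by Algorithm 1 with weights $w^{t-1}$, and receive $Y_t$.
> 2. Find a maximizer $\bar Y_t$ in the definition of $\ell(w^{t-1};Z_t)$.
> 3. Set $v_t\leftarrow\Psi(X_t,\bar Y_t)-\Psi(X_t,Y_t)$ and $w^t\leftarrow w^{t-1}-\eta v_t$.

## 2. Bounds For Learning With $K$ Inference Calls

**Theorem 2.1** *There are absolute constants $c,C>0$ for which the following holds in the model of Section 1.1, with unrestricted feature dimension. Let $r\ge3$, $K\ge1$, and*

$$\Lambda^+=C\min\{K,r\}\,e^{Cr/K},\qquad\Lambda^-=\max\{r,\ e^{cr/K}\}.$$

1. **Online Regret:** *If $K\ge32$, then for every sequence, every $T$ and every $u$, Algorithm 2 satisfies*
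$$\mathbb E\sum_{t=1}^T\Delta(\hat Y_t,Y_t)\le\sum_{t=1}^T\ell(u;Z_t)+\Lambda^+G^2\|u\|^2 .$$

2. **Lower Bound:** *If $T\ge G^2B^2\ge1$, then for every $K$-call learner there is a sequence on which*
$$\mathrm{Reg}_T\ge\tfrac1{12}\min\big\{GB\sqrt T,\ \Lambda^-G^2B^2\big\}.$$

3. **Hamming Loss:** *If $4\mid r$ and $K\le c\sqrt{r/\log r}$, then part 2 holds for the normalized Hamming loss on subsets of the $r$-bit cube, with $e^{cr/K}$ in place of $\Lambda^-$.*

4. **Generalization Error:** *Let the $n$ training examples and the test example $Z=(X,Y)$ be i.i.d. If $K\ge32$, then Algorithm 1, with weights drawn uniformly from $w^0,\dots,w^{n-1}$, satisfies*
$$\mathbb E\,\Delta(\hat Y,Y)\le\mathbb E\,\ell(u;Z)+\frac{\Lambda^+G^2\|u\|^2}{n}\quad\text{for all }u.$$
*For every $n$, every $B>0$ and every learner that makes $K$ calls on the test input, there is a distribution with*
$$\mathbb E\,\Delta(\hat Y,Y)\ge\min_{\|u\|\le B}\mathbb E\,\ell(u;Z)+c\min\Big\{1,\frac{GB}{\sqrt{r(n+r)}}\Big\}-Ce^{-cr/K}.$$

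The bound in [1] is $\min_wF_T(w)$ plus a term of order $(\sqrt\lambda+2R)^2\log T/\lambda$, whatever the value of $K$. Part 1 removes this term once $\lambda T\ge2\Lambda^+G^2$.

Parts 1 and 2 determine the logarithm of the optimal regret coefficient up to constants, since $\log\Lambda^+$ and $\log\Lambda^-$ are both $\Theta(\log r+r/K)$. A coefficient polynomial in $r$ requires on the order of $r/\log r$ calls, and that many suffice. For $K\ge\max\{r,32\}$ the coefficient is $\Theta(r)$.

The theorem also shows where the samples must be spent. Part 2 permits any computation on past examples, including the exact multi-sample update of [1] over all labels. No such update can replace calls made before the prediction.

The closest earlier results are the finite surrogate regret bounds of [3–6]:

- Van der Hoeven [3] pays for the regret of gradient descent out of the gap between the surrogate loss and the loss of a randomized prediction. We use this idea in the proof of part 1. His bound for the multiclass hinge loss is linear in the number of labels.
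- A lower bound linear in the number of classes is proved in [4] for the smooth hinge loss. The term $r$ in $\Lambda^-$ is its analogue.
- Sakaue et al. [5, 6] treat structured outputs with Fenchel–Young and related surrogates. They note in [5] that their decoder seems difficult to apply to the hinge loss.

These works do not bound the optimal regret as a function of the number of inference calls. Top-$K$ oracles are used in [9], but to speed up the minimization of the training objective. Our lower bounds are in the tradition of oracle bounds for convex bodies [10].

The theorem has several limits. The constants in the two exponents differ. The hard instances use a feature dimension that grows with $T$ or $n$. For the Hamming loss, we do not prove a matching lower bound when $K>c\sqrt{r/\log r}$.

**Proof** Put $u'=u/(1-\gamma)$ and $\Delta_t=\Delta(\bar Y_t,Y_t)$. We have $\ell(w^{t-1};Z_t)=\Delta_t+\langle w^{t-1},v_t\rangle$ and $\ell(u;Z_t)\ge\Delta_t+\langle u,v_t\rangle$. By Lemma 2.2,

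$$\begin{aligned}\mathbb E\,\Delta(\hat Y_t,Y_t)-\ell(u;Z_t)&\le(1-\gamma)\langle w^{t-1}-u',v_t\rangle-\gamma\Delta_t\\&=\frac{1-\gamma}{2\eta}\big(\|w^{t-1}-u'\|^2-\|w^t-u'\|^2\big)+\frac{\gamma}{G^2}\|v_t\|^2-\gamma\Delta_t .\end{aligned}$$

The last two terms have a nonpositive sum by Eq 1. The rest telescopes to at most $G^2\|u\|^2/(4\gamma)\le AG^2\|u\|^2$, which proves part 1. For i.i.d. data, $w^{t-1}$ is independent of $Z_t$. Taking expectations and dividing by $n$ gives the upper bound in part 4.

The lower bounds hide the true label among decoys. Call a random pair $(y,\mathcal Y)$ *$(K,\varepsilon)$-hidden* if:

- $\mathcal Y$ is a finite set of unit vectors in $\mathbb R^r$ that contains $y$;
- every other member of $\mathcal Y$, called a *decoy*, is orthogonal to $y$;
- no procedure that makes $K$ calls maximizing linear functions over $\mathcal Y$, with exclusions allowed, outputs $y$ with probability above $\varepsilon$.

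It suffices to check the last condition for deterministic procedures.

A uniform member of a uniformly random orthonormal basis is $(K,1/r)$-hidden for every $K$. Lemma 2.4 gives $\varepsilon=e^{-cr/K}$ when $K\le cr/\log r$. For larger $K$ we have $e^{cr/K}\le r$. So there is always a $(K,1/\Lambda^-)$-hidden pair with $y$ uniform on the sphere.

Lemma 2.3 now gives part 2, and Lemma 2.8 gives the lower bound in part 4. Part 3 follows from Lemmas 2.3 and 2.6, because squared distance on $\{\pm1/(2\sqrt r)\}^r$ is the normalized Hamming loss. ∎

**Lemma 2.2** *If $K\ge32$, then for all scores and every feasible $Y^*$, Algorithm 1 satisfies $\mathbb E\,\Delta(\hat Y,Y^*)\le(1-\gamma)h$.*

**Proof** Only $\xi$ and the final choice are random. Eq 5 gives $-a_P\le J(J+1)h/(2A)\le Jh$. Eq 7 then gives $V\le2Jh$.

Let $D=d_P+d_Q$. Take expectations in Eq 6, use $\mathbb E\|S+\xi\|^2=\|S\|^2+V$, and apply Eq 5:

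$$A\,\mathbb E[a_P+a_Q]\ge-Jh-V-J\,\mathbb E d_Q\ge-J(3h+\mathbb ED).$$

The label $P_1$ maximizes the score, so $a^*:=a(P_1)=\max_Ya(Y)\ge0$. Since $h-\Delta(Y,Y^*)=a(Y)+d(Y)$ and $A\ge2J$,

$$h-\mathbb E\,\Delta(\hat Y,Y^*)\ge\frac34a^*+\frac{\mathbb E[D+a_P+a_Q]}{8J}\ge\frac34a^*+\frac{\mathbb ED}{16J}-\frac{3h}{8A}. \tag{8}$$

If $a^*\ge h/A$, the right side is at least $\gamma h$.

Assume now that $a^*<h/A$, so $h>0$. By Eq 8 it suffices to prove

$$\mathbb ED\ge\frac{12J}{A}h=\frac{e^{-338r/J}}{150}\,h. \tag{9}$$

Both $A\,a_P$ and $A\,a_Q$ are at most $Jh$. Eqs 5–7 therefore give

$$\|S\|^2\le\tfrac12J(J+3)h,\qquad J\,d_Q\ge\tfrac12J(J-3)h-\|S+\xi\|^2,\qquad d_P\ge\tfrac12(J-5)h-V .$$

Recall that $J\ge16$. If $V\le Jh/4$, then $d_P\ge h$ and Eq 9 holds.

Otherwise $Jh/4\le V\le2Jh$. We have $d_Q\ge h$ whenever $\|S+\xi\|^2\le\frac12J(J-5)h$, so we bound the probability of this event. Split $\xi$ into its coordinate $\zeta\sqrt h$ along $S$ and an independent orthogonal part $\xi_\perp$. If $S=0$, use any direction. By Markov's inequality, $\|\xi_\perp\|^2\le4Jh$ with probability at least $1/2$. It then suffices that

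$$\big|\,\|S\|/\sqrt h+\zeta\,\big|\le\alpha:=\sqrt{J(J-13)/2}.$$

The probability of this condition decreases with $\|S\|$, and $\|S\|/\sqrt h\le\alpha':=\sqrt{J(J+3)/2}$. Moreover $\alpha'-\alpha=8J/(\alpha+\alpha')<12$ and $\alpha+\alpha'>13$. So the probability is at least $\Pr(-13\le\zeta\le-12)$.

The variance of $\zeta$ lies between $J/(4r)$ and $2J/r\le26^2$. Thus

$$\Pr(d_Q\ge h)\ge\frac12\cdot\frac{e^{-338r/J}}{26\sqrt{2\pi}}\ge\frac{e^{-338r/J}}{150}.$$

This proves Eq 9. ∎

**Lemma 2.3** *Suppose a $(K,\varepsilon)$-hidden pair exists with $\varepsilon\le1/3$, and let $T\ge G^2B^2\ge1$. Then every $K$-call learner has $\mathrm{Reg}_T\ge\frac1{12}\min\{GB\sqrt T,G^2B^2/\varepsilon\}$ on some sequence.*

**Proof** Draw independent copies $(y_t,\mathcal Y_t)$. Set $\mathcal Y(X_t)=\frac12\mathcal Y_t$ and $Y_t=\frac12y_t$. Let $\Psi(X_t,Y)\in(\mathbb R^r)^T$ equal $GY$ in block $t$ and zero elsewhere. Then Eq 1 holds.

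Every call maximizes a linear function of $Y$, and past examples are independent of the current one. Every decoy has loss $1/2$. So the learner's expected loss is at least $(1-\varepsilon)/2$ per round.

Let block $t$ of $u$ be $By_t/\sqrt T$. Then $\|u\|=B$ and $\ell(u;Z_t)\le\frac12(1-GB/\sqrt T)$. The average of $\mathrm{Reg}_T$ over sequences is therefore at least $\frac12(GB\sqrt T-\varepsilon T)$. This is at least $GB\sqrt T/4$ when $T\le G^2B^2/(4\varepsilon^2)$.

For larger $T$, use $T_0=\lfloor G^2B^2/(4\varepsilon^2)\rfloor$ such rounds, followed by rounds with a single feasible label. The claim follows because $T_0\ge G^2B^2/(8\varepsilon^2)\ge G^2B^2$. ∎

**Lemma 2.4** *If $1\le K\le cr/\log r$, there is a $(K,e^{-cr/K})$-hidden pair with $y$ uniform on the unit sphere.*

**Proof** Put

$$C_1=14000,\qquad m=\frac{r}{10C_1K},\qquad M=e^m,\qquad\tau=\sqrt{m/r}\le\frac1{100},\qquad\theta=\frac\tau{10}.$$

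By taking $c$ small, we may assume that $K\le r/2$ and that both $r$ and $m/\log r$ exceed any fixed constant.

Let $\sigma_y$ be the uniform probability measure on the *equator* of $y$, the unit sphere of $y^\perp$. Draw $y$ uniformly, and let the decoys form a Poisson process of intensity $M\sigma_y$.

We use two standard estimates. A coordinate of a uniform unit vector in $\mathbb R^\nu$, $\nu\ge3$, has density $c_\nu(1-t^2)^{(\nu-3)/2}$ with $\frac12\le c_\nu\le\sqrt\nu$. Also, for a unit vector $g\perp y$ and $0<\alpha\le1/4$,

$$\tfrac\alpha2e^{-4r\alpha^2}\le\sigma_y\{z:\langle g,z\rangle>\alpha\}\le e^{-(r-1)\alpha^2/2}. \tag{10}$$

The lower bound comes from integrating the density over $[\alpha,2\alpha]$. The upper bound is in [13].

*Reduction to the first correlated call.* Fix a deterministic procedure. We may take its queries $g_1,\dots,g_K$ to be unit vectors, since a zero query acts as the first coordinate vector. Call its output $g_{K+1}$, which we may also take to be a unit vector.

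By Eq 10, an equatorial cap of height $3\theta$ contains at least $e^{m/2}\ge r^3$ decoys in expectation. It contains fewer than $K$ with probability at most $e^{-r^3/8}$. Take a union bound over a $\theta$-net of size at most $(3/\theta)^r$. With probability at least $1-e^{-m}$, every unit $g\perp y$ has at least $K$ decoys $x$ with $\langle g,x\rangle\ge2\theta$.

On this event, a call with $|\langle g_j,y\rangle|\le\theta$ returns a decoy of value greater than $\theta$. Its answer is unchanged if $y$ is deleted from $\mathcal Y$.

Now run the procedure on the decoys alone. For $0\le k\le K$, let $E_k$ be the event that:

- each of the first $k$ calls has $|\langle g_j,y\rangle|\le\theta$ and an answer of positive value;
- $|\langle g_{k+1},y\rangle|>\theta$.

The success probability is at most $e^{-m}+\sum_k\Pr(E_k)$.

*The law of the answers.* Fix $k$. Call a tuple $\mathbf x=(x_1,\dots,x_l)$ of distinct unit vectors a *script* if the following holds. When the procedure is run on $\{x_1,\dots,x_l\}$, its first $k$ calls all receive answers, and the distinct answers are $x_1,\dots,x_l$ in order of appearance. Thus $l\le k$.

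A script determines $g_1,\dots,g_{k+1}$, the values $h_1,\dots,h_k$ of the answers, and the set

$$U=\bigcup_{j\le k}\{z:\langle g_j,z\rangle>h_j\}.$$

Up to ties of probability zero, the run on the decoys follows $\mathbf x$ exactly when every $x_i$ is a decoy and no other decoy lies in $U$.

For a Poisson process $N$ of intensity $\mu$, the Mecke formula [14] states that

$$\mathbb E\sum_{\mathbf x}f(\mathbf x,N\setminus\mathbf x)=\int\mathbb Ef(\mathbf x,N)\,d\mu^l(\mathbf x),$$

where the sum runs over $l$-tuples of distinct points of $N$. It gives

$$\Pr(E_k)=\sum_lM^l\,\mathbb E_l\big[\mathbf 1_{\rm script}\mathbf 1_{E_k}e^{-M\sigma_y(U)}\big]. \tag{11}$$

Under $\mathbb E_l$, $y$ is uniform and $x_1,\dots,x_l$ are independent draws from $\sigma_y$. A run follows at most one script, whatever the intensity. So the same formula gives

$$\sum_l(M')^l\,\mathbb E_l\big[\mathbf 1_{\rm script}e^{-M'\sigma_y(U)}\big]\le1\qquad\text{for every }M'>0. \tag{12}$$

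*Moving the hidden label.* By rotation invariance, under $\mathbb E_l$ and given $\mathbf x$, the vector $y$ is uniform on the unit sphere of $\mathbf x^\perp$. This subspace has dimension at least $r/2$. Let $b$ be a unit vector in it that is parallel to the projection of $g_{k+1}$, chosen arbitrarily if that projection is zero. Write

$$y=tb+\sqrt{1-t^2}\,\omega,$$

where $\omega\perp b$ is a unit vector independent of $t$. For every $l$, the density of $t$ is at most $\sqrt r\,e^{-rt^2/5}$. On $E_k$ we have $|t|>\theta$.

Let $t'$ be an independent copy of $t$, and put $y'=t'b+\sqrt{1-t'^2}\,\omega$. Then $(y',\mathbf x)$ has the same law as $(y,\mathbf x)$, and $\Pr(|t'|\le\theta)\ge1/2$.

Define $M_t=Me^{-C_1mt^2}$. On $E_k\cap\{|t'|\le\theta\}$, Lemma 2.5 and the bound $C_1lm\le r/10$ give

$$M^le^{-M\sigma_y(U)}\le e^{1+rt^2/10}\,M_t^l\,e^{-M_t\sigma_{y'}(U)}.$$

Average this over $t'$ conditioned on $|t'|\le\theta$, and insert it in Eq 11. Dropping the conditioning costs a factor of at most 2. For each fixed $t$, apply Eq 12 with $M'=M_t$. We obtain

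$$\Pr(E_k)\le2e\sqrt r\int_{\theta<|t|\le1}e^{-rt^2/10}\,dt\le4e\sqrt r\,e^{-m/1000}.$$

Since $m/\log r$ is large, the success probability is at most $e^{-m/2000}$. ∎

**Lemma 2.5** *In the notation above, suppose that $h_j>0$ and $|\langle g_j,y\rangle|\le\theta$ for all $j\le k$, and that $|t'|\le\theta<|t|$. Then $M_t\,\sigma_{y'}(U)\le M\sigma_y(U)+1$.*

**Proof** If $t^2\ge1/48$, then $M_t\le1$ and the claim is immediate. Otherwise

$$\|y-y'\|\le4|t|,\qquad|\langle g_j,y+y'\rangle|\le6|t|,\qquad\|y+y'\|^2\ge3.$$

The reflection

$$z\mapsto z-2\frac{\langle z,y+y'\rangle}{\|y+y'\|^2}(y+y')$$

sends $y'$ to $-y$, so it carries $\sigma_{y'}$ to $\sigma_y$. For $z\perp y'$ we have $\langle z,y+y'\rangle=\langle z,y-y'\rangle$. By Eq 10, this has absolute value at most $12\tau|t|$ outside a set of $\sigma_{y'}$-measure $2e^{-4m}$. Outside that set, the reflection changes each $\langle g_j,z\rangle$ by at most $s=48\tau t^2\le\tau$. Therefore

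$$\sigma_{y'}(U)\le\sigma_y\Big(\bigcup_j\{z:\langle g_j,z\rangle>h_j-s\}\Big)+2e^{-4m}.$$

Each index with $h_j>4\tau$ contributes at most $e^{-4m}$ to this union. Each remaining index cuts from the equator of $y$ a geodesic ball, with some center $o_j$ and radius $R_j\in[\pi/2-5\tau,\pi/2]$. Lowering $h_j$ by $s$ increases $R_j$ by at most $2s$.

Let $\Phi(R)$ be the measure of a ball of radius $R$. It is log-concave, being proportional to $\int_0^R\sin^{r-3}$. Eq 10 gives $\Phi(\pi/2-6\tau)\ge e^{-145m}$. Concavity then gives $(\log\Phi)'\le145m/\tau$ for $R\ge\pi/2-5\tau$. Hence

$$\Phi(R_j+2s)\le e^{C_1mt^2}\Phi(R_j).$$

The same ratio bounds the growth of the union, by an argument going back to Kneser [15]. Assign each point $z$ to the first index that minimizes $\mathrm{dist}(z,o_j)-R_j$. Within cell $j$, the union coincides with ball $j$, both before and after all radii grow by $2s$. By the triangle inequality, each geodesic leaving $o_j$ meets cell $j$ in an initial segment, of some length $L\ge0$. Along that geodesic,

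$$\Phi(\min\{L,R_j+2s\})\le e^{C_1mt^2}\,\Phi(\min\{L,R_j\}).$$

Integrating over directions and summing over cells gives

$$\sigma_{y'}(U)\le e^{C_1mt^2}\sigma_y(U)+(K+2)e^{-4m}.$$

Multiply by $M_t\le e^m$ to finish. ∎

**Lemma 2.6** *If $4\mid r$ and $1\le K\le c\sqrt{r/\log r}$, there is a $(K,\varepsilon)$-hidden pair in $\{\pm1/\sqrt r\}^r$ with $\varepsilon\le\min\{1/3,e^{-cr/K}\}$.*

**Proof** We omit the factor $1/\sqrt r$. Let $\mathcal E\subset\{\pm1\}^r$ consist of the vectors with an even number of negative entries. Inner products within $\mathcal E$ are multiples of 4.

A query with lexicographic tie-breaking orders the cube in the same way as some linear function without ties. A *top set* is an initial segment of $\mathcal E$ in such an order, starting from the largest value.

Put $m=c_1r/K$ for a small constant $c_1$. Associate with each query its top set $H$ of size $\lceil e^{-m}2^r\rceil$. There are at most $2^{r^2}$ such sets, by the standard bound on the number of threshold functions.

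Let $q=r\,e^{C(1+m^2/r)}$, and call $y$ *good for $H$* if $|H\cap y^\perp|\ge|H|/q$. By Lemma 2.7, all but a fraction $Ce^{-m}$ of the points $y\in\mathcal E$ are good for a given $H$.

Form $\mathcal C\subset\mathcal E$ by keeping each point independently with probability $16r^2q/|H|$. This is at most 1 when $c_1$ is small. Consider two properties:

- Every $H$ contains at most $\kappa=32r^2q$ points of $\mathcal C$.
- If $y$ is good for $H$, then $H\cap y^\perp$ contains at least $8r^2\ge K$ points of $\mathcal C$.

By Chernoff's bounds, each fails for a given $H$ and $y$ with probability at most $e^{-2r^2}$. There are at most $2^{r^2+r}$ pairs, so some $\mathcal C$ has both properties. Fix it.

Draw $y$ uniformly from $\mathcal E$ and let $\mathcal Y=\{y\}\cup(\mathcal C\cap y^\perp)$. If $y$ is good for $H$ and $y\notin H$, the answer to the call lies in $\mathcal C\cap H$. For a fixed $H$, one of these two conditions fails with probability at most $Ce^{-m}$.

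Given a deterministic procedure, build the tree of its executions in which each answer lies in the corresponding set $\mathcal C\cap H$. This tree does not depend on $y$, and it has at most $\kappa^j$ nodes at depth $j$. The procedure succeeds only if one of the two conditions fails at an internal node, or if $y$ is the output at a leaf. This has probability at most $C\kappa^Ke^{-m}$.

Finally,

$$K\log\kappa\le CK\log r+CKm^2/r=CK\log r+Cc_1m.$$

Choose first $c_1$ and then the constant in $K\le c\sqrt{r/\log r}$ small enough. The right side is then at most $m/2$, and $m$ is large. The success probability is at most $e^{-m/4}\le1/3$. ∎

The next lemma is related to the forbidden intersection theorem of Frankl and Rödl [11] and to the equator sampling theorem of Klartag and Regev [12]. Those results concern arbitrary sets. For top sets, the quantitative form we need has a direct proof.

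**Lemma 2.7** *Let $4\mid r$ and $1\le m\le cr$, and let $H$ be a top set with $|H|\ge e^{-m}2^r$. Then all but a fraction $Ce^{-m}$ of the points $y\in\mathcal E$ satisfy*

$$|H\cap y^\perp|\ge|H|\,e^{-C(1+m^2/r)}/r .$$

**Proof** Order the coordinates by decreasing coefficient in the linear function that defines $H$. Then $H$ is closed under *swaps*, which replace $(x_i,x_j)=(-1,1)$ by $(1,-1)$ for $i<j$. Let $x$ be uniform on $H$. Closure under swaps implies $\mathbb Ex_1\ge\dots\ge\mathbb Ex_r$.

*Choice of $y$.* For $z$ uniform on the cube and $0\preceq\Gamma\prec I/2$, linearizing with a Gaussian vector gives

$$\mathbb E\,e^{z^\top\Gamma z}\le\det(I-2\Gamma)^{-1/2}.$$

Let $\Sigma=\mathbb E\,xx^\top$, which has trace $r$. Take $\Gamma=vv^\top/4$ for a unit vector $v$. Jensen's inequality gives $v^\top\Sigma v\le4\log(\sqrt2e^m)\le6m$.

Now take $\Gamma=\Sigma/(24m)$. The determinant bound is then at most $e^{r/(12m)}$. By Markov's inequality,

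$$\mathbb E_x\langle x,y\rangle^2\le2r+24m^2 \tag{13}$$

for all but a fraction $2e^{-m}$ of the points $y\in\mathcal E$.

For $i\le r/2$, put $\tilde x_i=(x_{2i-1}-x_{2i})/2$, and define $\tilde y_i$ in the same way. Let $I_\pm=\{i:\tilde y_i=\pm1\}$. By Hoeffding's inequality, both sets have size at least $r/10$ for all but a fraction $Ce^{-m}$ of $\mathcal E$. Fix $y$ with this property and Eq 13.

*Typical points of $H$.* For a sign $\sigma$, let $n_\sigma$ count the indices $i\in I_\sigma$ with $\tilde x_i\ne0$, and let $W_\sigma=\sum_{i\in I_\sigma}\tilde x_i$.

On the full cube, $n_\sigma<r/40$ has probability $e^{-\Omega(r)}$. Conditioning on $H$ multiplies this by at most $e^m$, so it remains small.

The numbers $\mathbb E\tilde x_i$ are nonnegative. Their sum is at most $(\mathbb Ex_1-\mathbb Ex_r)/2\le1$. Hence $\mathbb EW_\sigma\le1$.

Now condition on all of $x$ except the signs of the nonzero $\tilde x_i$ with $i\in I_\sigma$. These signs are uniform on an increasing subset of $\{\pm1\}^{n_\sigma}$. By Harris's inequality [16], conditioning independent signs on an increasing event cannot raise the mean of a decreasing function. So the negative part of $W_\sigma$ has mean at most $\sqrt r$, and $\mathbb E|W_\sigma|\le3\sqrt r$.

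By Markov's inequality, at least half of $H$ satisfies

$$n_\pm\ge r/40,\qquad|W_\pm|\le C\sqrt r,\qquad|\langle x,y\rangle|\le C(\sqrt r+m).$$

Among these points, a set $H'$ of size at least $|H|/(2r)$ shares one inner product. Write it as $\langle x,y\rangle=-4\sigma k$, with $0\le k\le C(\sqrt r+m)$.

*Moving to the equator.* For $x\in H'$, let $p^\pm=(n_\sigma\pm W_\sigma)/2$ count the indices $i\in I_\sigma$ with $\tilde x_i=\pm1$. Swapping any $k$ of the $p^-$ negative pairs produces a point of $H\cap y^\perp$. Spread one unit of mass evenly over these $\binom{p^-}{k}$ points.

A receiving point determines $p^+$ and $p^-$, and it has at most $\binom{p^++k}{k}$ sources. Since $c$ is small, $p^--k\ge r/100$. The point therefore receives mass at most

$$\frac{\binom{p^++k}{k}}{\binom{p^-}{k}}\le\Big(\frac{p^++k}{p^--k}\Big)^k\le\exp\frac{100k(|W_\sigma|+2k)}{r}\le e^{C(1+m^2/r)}.$$

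The total mass is $|H'|$, and the lemma follows. ∎

**Lemma 2.8** *Suppose a $(K,\varepsilon)$-hidden pair exists with $y$ uniform on the sphere. For every learner with $n$ training examples and $K$ calls on the test input, some distribution has*

$$\mathbb E\,\Delta(\hat Y,Y)-\min_{\|u\|\le B}\mathbb E\,\ell(u;Z)\ge c\min\Big\{1,\frac{GB}{\sqrt{r(n+r)}}\Big\}-\sqrt\varepsilon-e^{-r}.$$

**Proof** Let $\nu=\lceil Cr(n+r)\rceil$, and let $W$ be an $r\times\nu$ matrix of independent standard Gaussians. Given $W$, generate an example as follows. Draw a uniform unit vector $x\in\mathbb R^\nu$, and put $y=Wx/\|Wx\|$. Draw $\mathcal Y$ from its conditional law given $y$ in the hidden pair. The feasible set is $\frac12\mathcal Y$, the true label is $\frac12y$, and $\Psi(X,Y)=GYx^\top$. We give $x$ to the learner for free.

The comparator $u=BW/\|W\|_F$ has hinge loss at most

$$\tfrac12-\tfrac12\min\{1,\ GB\|Wx\|/\|W\|_F\}.$$

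In a singular basis, $\|Wx\|^2/\|W\|_F^2$ is a convex combination of squared coordinates of $x$. By concavity, the expected minimum is at least $\mathbb E\min\{1,GB|x_1|\}\ge c\min\{1,GB/\sqrt\nu\}$.

It remains to bound the probability that the learner outputs the true label. Let $\Pi$ project onto the span of the $n$ training vectors. Condition on the training set, on $W\Pi$ and on the test vector $x$. Then $Wx\sim N(\mu,s^2I)$, with $\mu=W\Pi x$ and $s=\|x-\Pi x\|$.

Under $N(0,s^2I)$, the direction $y$ would be uniform and the success probability would be at most $\varepsilon$. Applying Cauchy–Schwarz to the likelihood ratio bounds the true success probability by $\sqrt\varepsilon\,e^{\|\mu\|^2/(2s^2)}$.

Put $\rho=\|\Pi x\|^2/s^2$. Given the training and test vectors, $\|\mu\|^2/s^2$ has the law of $\rho\chi^2_r$. If $\rho\le1/r$, the exponential factor has mean $(1-\rho)^{-r/2}\le2$.

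The variable $\rho$ is distributed as a ratio of independent $\chi^2_n$ and $\chi^2_{\nu-n}$ variables. So $\Pr(\rho>1/r)\le2e^{-r}$ when the constant in $\nu$ is large. The learner therefore succeeds with probability at most $2\sqrt\varepsilon+2e^{-r}$. Its expected loss is at least $\frac12-\sqrt\varepsilon-e^{-r}$.

The claimed inequality holds on average over $W$, and hence for some $W$. ∎
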